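# Data Association Aware POMDP Planning with Hypothesis Recovery: Polynomial Work up to the Stabilization Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that cannot tell which of its measurements is the true one must either track exponentially many association hypotheses or risk pruning the correct one. Existing planning guarantees bound the loss from pruning, but not the number of hypotheses needed to keep it small. We bound both for an unstable linear Gaussian plant with quadratic cost, missed detections and Poisson clutter. Let $\rho$ be the spectral radius of the plant, $h$ its volume expansion rate, and $D$ the Rényi divergence rate of order $1/2$ between scans with and without the true measurements. We give a planner that checks its past pruning against later observations and recovers discarded hypotheses when the check fails. If $D>2\log\rho$, it is $\varepsilon$-optimal over any horizon $T$. If also $D>h$, its expected number of hypotheses is polynomial in $T/\varepsilon$. The first condition is the exact stabilization threshold: the optimal cost grows at the exponential rate $\max\{0,2\log\rho-D\}$. The second follows from the first for plants with at most two unstable modes, and it is sharp in the limit of sparse clutter for full-state measurements. A planner with a fixed budget needs exponential work.

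## I. INTRODUCTION

Robots often act on measurements of uncertain origin. Consider a drone that holds its position relative to a beacon. Each scan contains reflections that resemble the beacon, and sometimes the beacon is missed. If the drone follows the reflections, its corrections push it away from the goal. Because the dynamics are unstable, the damage grows with every step until the mistake is found.

A data association aware planner guards against this by keeping a belief with one component per sequence of associations. It must then prune. Barenboim, Lev-Yehudi and Indelman [1] bound the resulting loss by the discarded weight times the largest reward, and they adapt the number of hypotheses to a prescribed loss. This leaves three questions. How many hypotheses does a small loss require? Can lost hypotheses be recovered efficiently, a problem that [1] names as future work? And when is the ambiguity too severe for any planner?

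We study these questions in the standard model of tracking in clutter, with unstable dynamics. For stable or marginally stable dynamics, the set reachable under typical noise has polynomial size, so merging nearby hypotheses already stops their exponential growth. For unstable dynamics it does not. Moreover, a hypothesis discarded $j$ steps ago can cost $\rho^{2j}$, so a bound based on the largest reward allows only exponentially small weights to be discarded.

Our planner treats pruning as provisional. It keeps its decisions as long as the surviving hypotheses gain likelihood faster than the potential damage grows. Otherwise it reprocesses the stored scans with twice the budget.

The contributions are as follows.

- (a) We prove that this planner is $\varepsilon$-optimal whenever $D>2\log\rho$, with polynomial expected work if also $D>h$ (Theorem 1).
- (b) We determine the exact growth rate of every moment of the state under the best policy. Thus (a) covers the whole region of bounded average cost, apart from its boundary (Theorem 2).
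- (c) We prove that a fixed budget must be exponential, and that some stabilizable plants require exponential work even on average (Theorem 3).

The proofs are in the Appendix.

## II. RELATED WORK

Pruning goes back to multiple hypothesis tracking [2] and entered belief space planning in [3]. Later planners give bounds for a disambiguation objective [4], asymptotic guarantees [5], or bounds for arbitrary bounded rewards [1]. The last of these is the closest to our work. It applies to more general models, but does not bound the number of surviving hypotheses. Recent finite-sample results for particle methods [6] assume bounds on divergences between the intermediate and final distributions, and they control total variation rather than an unbounded cost. Track-loss tests followed by relocation have been used in practice [7].

When associations are known and measurements arrive with probability $p$, the estimation error of a non-degenerate system is bounded if $(1-p)\rho^2<1$ and unbounded if $(1-p)\rho^2>1$ [8], [9], [10]. Our threshold reduces to this one as the clutter density tends to zero. With clutter, the classical stability analysis uses a modified Riccati equation that approximates one suboptimal filter [11]. Conditions for general sensors have been stated in terms of information rates and regularity of the posterior [12]. Phase transitions in Bayesian tracking have been studied through statistical physics, on lattices and trees [13], [14], [15]. We know of no earlier exact mean-square threshold for control in clutter, and no polynomial bound on the work needed to plan near-optimally up to it.

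Several of our ideas come from other fields. The comparison of an error exponent with $2\log\rho$ is that of anytime capacity [16]. Power-law computation time and a separate computational threshold are familiar from sequential decoding [17], which has also been used for stabilization [18]. In those works the code is designed, whereas here the plant determines it and different hypotheses share measurements. We also borrow fractional moments from directed polymers [19], lattice beliefs from point-mass filters [20], and repeated widening from anytime beam search [21].

## III. PRELIMINARIES

The state $x_t\in\mathbb R^n$ and the true return $y_t\in\mathbb R^d$ obey

$$x_t=Ax_{t-1}+Ga_{t-1}+w_t,\qquad y_t=Cx_t+v_t,\qquad x_0=0,$$

where $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R)$, with $Q,R\succ0$. We write $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. The observation at time $t$ is an unlabeled set $Z_t$, called a *scan*. It contains a Poisson process $\Phi_t$ of false returns with intensity $\lambda>0$ on $\mathbb R^d$. With probability $p\in(0,1)$ it also contains $y_t$. All these sources of randomness are independent.

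A policy $\pi$ selects $a_t$ from the scans and actions so far, possibly at random. Its value is

$$V_T^\pi=-\mathbb E\sum_{t=0}^{T-1}\big(\|a_t\|^2+\|x_{t+1}\|^2\big),\qquad V_T^\star=\sup_\pi V_T^\pi .$$

We assume throughout that:

- $(A,G)$ is stabilizable;
- $A$ is invertible and has spectral radius $\rho>1$;
- $(A^k,C)$ is observable for every $k\ge1$.

The last condition holds if $C$ is injective. It also holds if $(A,C)$ is observable and no ratio of distinct eigenvalues of $A$ is a root of unity. Without it, the threshold can change even when associations are known [10].

Let $h$ be the sum of $\log|z|$ over the eigenvalues $z$ of $A$ with $|z|>1$, counted with multiplicity. The letter $c$ denotes a positive constant that may change from line to line. It depends only on the model and on fixed parameters such as $\delta,\eta,\gamma,\chi$.

### A. Separating Actions from Estimation

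Write $x_t=x_t^a+x_t^0$, where $x_t^a=Ax_{t-1}^a+Ga_{t-1}$ and $x_0^a=0$. The agent knows $x_t^a$ before scan $t$ arrives. The law of the clutter is translation invariant, so shifting $Z_t$ by $-Cx_t^a$ yields the scans of the uncontrolled process $x^0$, whatever the policy.

Every policy therefore gives an estimate $-x_T^a$ of $x_T^0$, with error $x_T$. Conversely, let $\hat x_t$ estimate $x_t^0$, and choose $\Lambda$ so that $A-G\Lambda$ is stable. The action $a_t=-\Lambda(x_t^a+\hat x_t)$ gives

$$x_{t+1}=(A-G\Lambda)x_t+G\Lambda(x_t^0-\hat x_t)+w_{t+1}.\tag{1}$$

Let $x_t^\star$ be the exact posterior mean of $x_t^0$, and let $\Lambda_t$ be the finite-horizon Riccati gains. Stabilizability bounds the Riccati matrices uniformly in $T$. Completing squares [22] then shows that the policy $a_t=-\Lambda_t(x_t^a+\hat x_t)$ satisfies

$$V_T^\star-V_T^\pi\le c\sum_{t<T}\mathbb E\|\hat x_t-x_t^\star\|^2,\qquad |V_T^\star|\le cT+c\sum_{t<T}\mathbb E\|x_t^0-x_t^\star\|^2.\tag{2}$$

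When discussing estimation, we write $x_t$ and $Z_t$ for the uncontrolled state and the shifted scans.

### B. Hypothesis Weights and the Divergence Rate

Let $\mathbb P_0$ be the law of scans that contain only clutter. By the Mecke formula [23, Thm. 4.1], the density of $Z_t$ given $x_t=x$, relative to $\mathbb P_0$, is

$$\ell_t(x)=1-p+\frac p\lambda\sum_{z\in Z_t}\varphi_R(z-Cx).$$

Let $\mathcal P$ be the prior law of a state path $\xi$. The unnormalized belief over paths and its total weight are

$$\alpha_t(d\xi)=\prod_{i=1}^t\ell_i(\xi_i)\,\mathcal P(d\xi),\qquad W_t=\int d\alpha_t .$$

Expanding the product gives the usual Gaussian mixture, with one term per association hypothesis. For every $F\ge0$,

$$\mathbb E\,F(x_{1:t},Z_{1:t})=\mathbb E_0\int F(\xi,Z_{1:t})\,\alpha_t(d\xi).\tag{3}$$

Define

$$B_t=\mathbb E_0\sqrt{W_t},\qquad D=\lim_{t\to\infty}-\frac2t\log B_t .$$

The rate $D$ involves neither actions nor rewards. It measures how well the scans reveal that a true track is present.

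## IV. PLANNING WITH HYPOTHESIS RECOVERY

The planner has a size parameter $\tau\ge T$, which is an integer, and a growth factor $\gamma\in(\rho^2,e^D)$. It uses a lattice $\zeta\mathbb Z^n$ and an initial budget $K_0$, where $1/\zeta$ and $K_0$ are fixed integer powers of $\tau$. Each lattice point represents the box of states that round to it. The boxes are grouped into cubic *cells* of side $\Delta=\tau^{n+2}$.

A hypothesis is a lattice point $g$, which merges all association histories that lead to it. Its children are the lattice points $g'$ with $\|g'-Ag\|\le M_0\tau$, where $M_0$ is a large constant. A child at time $u$ receives its parent's weight multiplied by

$$\zeta^n\,\varphi_Q(g'-Ag)\,\tilde\ell_u(g').$$

Here $\tilde\ell_u(g')$ is $\ell_u(g')$ computed from the returns within distance $M_0\tau$ of $Cg'$. Every hypothesis carries an *outer* and an *inner* weight, both propagated in this way.

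**Algorithm 1: Planning with recovery**

```
Procedure BEAM(K, t)
  start with the hypothesis 0, with both weights equal to 1
  for u = 1, ..., t:
      generate all children; add the weights of children that coincide
      core <- the K cells of largest outer weight (ties in a fixed order)
      m[u] <- total outer weight outside the core
      set the inner weights outside the core to 0
      delete the hypotheses whose cell does not touch the core
  I <- total inner weight;  O <- total outer weight
  accept if 3I >= O and 3I >= gamma^(t-u) m[u] for every u <= t
  if accepted, return the mean under the inner weights

Procedure PLAN(t)
  for K = K0, 2 K0, 4 K0, ...:
      if BEAM(K, t) is accepted and returns xhat:
          return the action -Lambda_t (x_t^a + xhat)
```

As in [1], the test uses only the surviving hypotheses and their children. The difference is that the weight outside the core at time $u$ is compared with the weight of the survivors at every later time. The cells around the core act as a buffer. They keep each deleted hypothesis far from all hypotheses that have inner weight.

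We measure work through *gates*. Opening a gate means choosing a unit cube in a current or past scan and reading the returns inside it. The work $\mathsf N$ of Algorithm 1 is the number of hypotheses generated plus the number of gates opened, over all $T$ steps. Our lower bound counts only gates and allows unlimited computation.

## V. MATHEMATICAL ANALYSIS

We first bound $D$. Let $S_1=CQC^\top+R$, and let $S$ be the steady-state innovation covariance of the Kalman filter that receives every $y_t$. Put $\kappa=\sqrt{\det S/\det R}$ and $\nu=\lambda\sqrt{\det(2\pi R)}$.

**Proposition 1.** *The sequence $B_t$ is nonincreasing, the limit $D$ exists, and $B_t^2\le e^{-Dt}$ for all $t$. For every $\theta\in[1/2,1)$,*

$$D\ge-\frac1\theta\log\Big[\kappa^{1-\theta}\big((1-p)^\theta+p^\theta\theta^{-d/2}\nu^{1-\theta}\big)\Big],$$

$$D\le\min\Big\{\log\frac1{1-p},\ \log\Big(1+\frac{p^2}{\lambda\sqrt{\det(4\pi S_1)}}\Big)\Big\}.$$

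*In particular, $D\to\log\frac1{1-p}$ as $\lambda\to0$.*

### A. The Weight of Distant Hypotheses

Let $\mathcal E_0=\emptyset$ and $\mathcal E_k=\{\sum_{i<k}A^in_i:\|n_i\|\le1\}$. This set describes how far two paths can separate in $k$ steps. By the Jordan form, it lies in a ball of radius $ck^{n-1}\rho^k$ and is covered by $ck^{n^2}e^{hk}$ unit cubes.

The central estimate compares the weight of distant hypotheses at one time with the total weight at a later time.

**Proposition 2.** *Let $0<\delta<D$. There is $c$ such that, for all $k\ge0$ and $0\le u\le t$, with $j=t-u$,*

$$\mathbb E\sqrt{\frac{\alpha_u\big(\xi_u-x_u\notin c(k+j)\mathcal E_k\big)}{W_t}}\ \le\ c\,e^{-(D-\delta)(k+j/2)}.$$

A false track wins when it looks strong and the true track looks weak. Each of these effects contributes one factor of $B_k$. They depend on the same clutter, but in opposite directions, so a correlation inequality allows the two factors to be multiplied.

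Let $\tilde x_t$ be a sample from the exact posterior. Taking $u=t$ gives $\mathbb P(\|\tilde x_t-x_t\|>ck^n\rho^k)\le ce^{-(D-\delta)k}$. Hence

$$\sup_t\mathbb E\|\tilde x_t-x_t\|^\eta<\infty\qquad\text{whenever }\eta\log\rho<D.\tag{4}$$

For $\eta\ge1$, Jensen's inequality gives the same bound for $x_t^\star$.

### B. Recovery with Performance Guarantees

**Theorem 1.** *Suppose that $D>2\log\rho$. Fix $\gamma\in(\rho^2,e^D)$ and $\chi\in(0,D/h)$. The constants of Algorithm 1 can be chosen so that, for all $T\ge1$ and $\varepsilon\in(0,1)$, its policy with $\tau=\lceil cT/\varepsilon\rceil$ satisfies*

$$V_T^\star-V_T^\pi\le\varepsilon,\qquad \mathbb P(\mathsf N>k)\le(cT/\varepsilon)^c\,k^{-\chi}\quad\text{for all }k\ge1.$$

*If also $D>h$, we may take $\chi>1$, and then $\mathbb E\,\mathsf N\le(cT/\varepsilon)^c$.*

The loss is the total over the horizon. It is measured against the best policy that uses all hypotheses.

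### C. The Stabilization Threshold

**Theorem 2.** *For every $\eta>0$, the controlled state satisfies*

$$\lim_{T\to\infty}\frac1T\log\inf_\pi\mathbb E\|x_T\|^\eta=\max\{0,\ \eta\log\rho-D\}.$$

*If $\eta\log\rho<D$, a single policy keeps $\sup_T\mathbb E\|x_T\|^\eta$ finite. Moreover, $|V_T^\star|=O(T)$ if $D>2\log\rho$, and $|V_T^\star|=e^{(2\log\rho-D+o(1))T}$ if $D<2\log\rho$.*

If $A$ has at most two unstable eigenvalues, then $h\le2\log\rho$. The two theorems then give a dichotomy.

**Corollary 2.1.** *Suppose that $h\le2\log\rho$. If $D>2\log\rho$, Algorithm 1 is $\varepsilon$-optimal with polynomial expected work. If $D<2\log\rho$, every policy has exponential cost.*

### D. Lower Bounds on the Work

Set $h_C=h$ if $C$ is injective, and $h_C=\log\rho$ otherwise.

**Theorem 3.** *There are $a,c>0$ such that the following holds for all large $T$. Suppose that a planner reads the scans only through gates and achieves $|V_T^\pi|\le\rho^T$. Then the number $\mathsf N$ of gates it opens satisfies*

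$$\mathbb P\big(\mathsf N\ge e^{h_Cs}/c\big)\ge\tfrac14(1-p)^s\qquad\text{for all integers }1\le s\le aT.$$

Thus a budget fixed in advance must be exponential in $T$, even where Algorithm 1 has polynomial expected work. For injective $C$, the tail exponents in Theorems 1 and 3 are $D/h$ and $\log\frac1{1-p}/h$. By Proposition 1 they agree as $\lambda\to0$.

**Corollary 3.1.** *Let $C$ be injective and $(1-p)\rho^2<1$. For all sufficiently small $\lambda$, we have $|V_T^\star|=O(T)$, and:*

1. *if $(1-p)e^h<1$, Algorithm 1 is $\varepsilon$-optimal with polynomial expected work;*
2. *if $(1-p)e^h>1$, every $\varepsilon$-optimal planner opens at least $e^{T/c}$ gates on average, for large $T$.*

## VI. EXAMPLES

The following examples evaluate the bounds. We report no simulations.

First take a scalar plant with $A=1.1$, $G=C=Q=R=1$ and $p=0.9$. With known associations it is stabilizable, since $(1-p)\rho^2=0.121$. Here $S\approx2.774$. Proposition 1 with $\theta=1/2$ gives $D>2\log\rho$ for $\lambda\le0.03$, so Algorithm 1 has polynomial expected work there. For $\lambda\ge0.77$, the same proposition gives $D<2\log\rho$. In that range, ambiguity alone makes the cost of every policy exponential.

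Next take $A=1.8I_n$, $G=C=I_n$, $p=3/4$ and small $\lambda$. Since $(1-p)\rho^2=0.81$, the optimal average cost is bounded in every dimension. For $n=2$, near-optimal planning takes polynomial expected work. For $n=3$, we have $(1-p)e^h=1.458$, so every near-optimal planner takes exponential expected work.

## VII. CONCLUSIONS

For an unstable plant in clutter, one divergence rate determines whether good performance is possible. When it exceeds $2\log\rho$, pruning with recovery attains the optimal value to any accuracy. When it also exceeds $h$, the expected work is polynomial, although every fixed budget must be exponential.

The results concern linear Gaussian dynamics, one true return per scan and homogeneous clutter. The degree of the polynomial depends on the model and has not been optimized. Two cases remain open within this model. At $D=2\log\rho$, we show only that the cost is subexponential. For $D\le h$ and $(1-p)e^{h_C}\le1$, we do not know whether polynomial expected work is possible.

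## APPENDIX

Let $\mathcal F_\sigma$ contain all states, noises and scans up to time $\sigma$. For a finite measure $\mu$ on $\mathbb R^n$, let $\mathcal P_\mu$ be the prior path measure started from $\mu$ at time $\sigma$. Define

$$W_{\sigma,u}(\mu)=\int\prod_{i=\sigma+1}^u\ell_i(\xi_i)\,\mathcal P_\mu(d\xi)\ \ge\ (1-p)^{u-\sigma}|\mu|.$$

A superscript $\circ$ on $\ell$ or $W$ means that it is computed from the clutter $\Phi$ alone. Each $\ell_i^\circ(x)$ has mean one. By translation invariance, $\mathbb E_0\sqrt{W_{\sigma,u}(\delta_x)}=B_{u-\sigma}$ for every point mass $\delta_x$.

### A. Proof of Proposition 1

Under $\mathbb P_0$, $W_t$ is a martingale, so $B_t$ is nonincreasing. If $b_s$ is the posterior of $x_s$, then $W_{s+t}=W_s\int W_{s,s+t}(\delta_x)\,b_s(dx)$. Concavity of the square root gives $B_{s+t}\ge B_sB_t$. By Fekete's lemma, $D=\inf_t(-\frac2t\log B_t)$.

For the upper bounds, use $D\le-\log B_1^2$. We have $W_1\ge1-p$. Hölder's inequality and $\mathbb E_0W_1=1$ also give

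$$B_1^{-2}\le\mathbb E_0W_1^2=1+\frac{p^2}\lambda\int\varphi_{S_1}^2 .$$

The integral equals $\det(4\pi S_1)^{-1/2}$.

For the lower bound, let $\Sigma_J$ be the covariance of $(y_i)_{i\in J}$. Then

$$W_t=\sum_{J\subseteq\{1,\dots,t\}}(1-p)^{t-|J|}(p/\lambda)^{|J|}\sum_{z\in\prod_{i\in J}Z_i}\varphi_{\Sigma_J}(z).$$

The innovation covariances increase to $S$, and the conditional covariance of each omitted return is at least $R$. Hence $\det\Sigma_J\le(\det S)^t/(\det R)^{t-|J|}$. Also,

$$\int\varphi_{\Sigma_J}^\theta=\theta^{-d|J|/2}\det(2\pi\Sigma_J)^{(1-\theta)/2}.$$

Subadditivity of $y\mapsto y^\theta$ and the Poisson mean formula now give

$$\mathbb E_0W_t^\theta\le\Big[\kappa^{1-\theta}\big((1-p)^\theta+p^\theta\theta^{-d/2}\nu^{1-\theta}\big)\Big]^t .$$

Conclude with $B_t^2\le(\mathbb E_0W_t^\theta)^{1/\theta}$. For the last claim, let $\lambda\to0$ and then $\theta\to1$. ∎

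### B. Proof of Proposition 2

**Lemma 1.** *For every $\theta>0$ there are $L,c$ such that $\|e\|\le c\max_{j\in J}\|CA^je\|$ for every $e\in\mathbb R^n$ and every $J\subseteq\{0,\dots,L-1\}$ with $|J|\ge\theta L$.*

*Proof.* By Szemerédi's theorem [24], for large $L$ every such $J$ contains an arithmetic progression $j_0,j_0+k,\dots,j_0+(n-1)k$ with $k\ge1$. Since $(A^k,C)$ is observable and $A^{j_0}$ is invertible, the map $e\mapsto(CA^je)_{j\in J}$ is injective. There are finitely many sets $J$. ∎

The next lemma shows that paths far from the truth gain little from the true returns.

**Lemma 2.** *For all $\delta,\Gamma>0$ there are $M,r,c$ with the following property. Let $\sigma\le u$, let $N\ge\max\{1,u-\sigma\}$, and let $\mu$ be an $\mathcal F_\sigma$-measurable probability measure. Call $\xi$ regular if*

$$\sum_{\sigma<i\le u}\big(\|\xi_i-A\xi_{i-1}\|^2+\|w_i\|^2+\|v_i\|^2\big)\le MN .$$

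*Call $\xi$ far if $\|\xi_i-x_i\|>r$ for all $\sigma<i\le u$. Then:*

1. *the contribution $Y$ of the irregular paths to $W_{\sigma,u}(\mu)$ satisfies $\mathbb E[Y\mid\mathcal F_\sigma]\le e^{-\Gamma N}$;*
2. *the regular far paths contribute at most $ce^{\delta N}W^\circ_{\sigma,u}(\mu)$.*

*Proof.* Put $e_i=x_i-\xi_i$ and $c_1=p/(\lambda(1-p))$. Since $\ell_i^\circ\ge1-p$,

$$\ell_i(\xi_i)\le\ell_i^\circ(\xi_i)\big(1+c_1\varphi_R(Ce_i+v_i)\big).\tag{5}$$

The clutter is independent of the noises. So $\mathbb E[Y\mid\mathcal F_\sigma]$ is at most $(1+c_1\varphi_R(0))^N$ times the probability that a prior path is irregular. A Gaussian Chernoff bound gives the first claim for large $M$.

For a regular path, write $e_i=Ae_{i-1}+n_i$. Then $\sum(\|n_i\|^2+\|v_i\|^2)\le2MN$. Fix a small $\theta$, take $L$ from Lemma 1, and choose $b$ so that $\varphi_R\le\theta$ outside the ball of radius $b$.

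Cut $(\sigma,u]$ into blocks of length $L$ and a shorter remainder. The blocks in which the sum of $\|n_i\|^2+\|v_i\|^2$ exceeds $2ML/\theta$ contain at most $\theta N$ indices in total. In any other block, starting at $i_0$, the vector $Ce_{i_0+j}+v_{i_0+j}$ differs from $CA^je_{i_0}$ by a bounded amount. If at least $\theta L$ of these vectors have norm at most $b$, Lemma 1 bounds $\|e_{i_0}\|$ by a constant. Take $r$ to be that constant.

For a far path this cannot happen. Therefore

$$\sum_{\sigma<i\le u}\varphi_R(Ce_i+v_i)\le\varphi_R(0)(2\theta N+L)+\theta N .$$

For small enough $\theta$, the second claim follows from (5). ∎

**Lemma 3.** *For all $\delta,r>0$ there is $c$ such that the following holds. Let $\mu$ be a probability measure supported within distance $r$ of $x$, and let $\mathbb E_x$ refer to a true state started at $x$. Then, for all $s\ge0$,*

$$\mathbb E_0\sqrt{W_{0,s}(\mu)}\le ce^{-(D/2-\delta)s},\qquad \mathbb E_x\big[W_{0,s}(\mu)^{-1/2}\big]\le ce^{-(D/2-\delta)s}.$$

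*Proof.* Let $s\ge1$. The laws of $\xi_{1:s}$ started from $\mu$ and from $\delta_x$ have a density ratio $\psi$ with $|\log\psi|\le c(1+\|\xi_1-Ax\|)$. The set $\{|\log\psi|>\delta s/2\}$ thus has probability at most $ce^{-s^2/c}$ under both laws. Consequently,

$$W_{0,s}(\mu)\le e^{\delta s/2}W_{0,s}(\delta_x)+Y_1,\qquad W_{0,s}(\delta_x)\le e^{\delta s/2}W_{0,s}(\mu)+Y_2,$$

where $Y_i\ge0$ and $\mathbb E_0Y_i\le ce^{-s^2/c}$. The first inequality gives

$$\mathbb E_0\sqrt{W_{0,s}(\mu)}\le e^{\delta s/4}B_s+ce^{-s^2/c}.$$

The second gives

$$\mathbb E_x\big[W_{0,s}(\mu)^{-1/2}\big]=\mathbb E_0\frac{W_{0,s}(\delta_x)}{\sqrt{W_{0,s}(\mu)}}\le e^{\delta s/2}\,\mathbb E_0\sqrt{W_{0,s}(\mu)}+c(1-p)^{-s/2}e^{-s^2/c}.$$

Now use $B_s\le e^{-Ds/2}$. ∎

*Proof of Proposition 2.* Apply Lemmas 2 and 3 with $\delta'=\delta/3$ and $\Gamma=2(D+1)+\log\frac1{1-p}$.

Partition the paths according to the last time $\sigma\le u$ at which $\|\xi_\sigma-x_\sigma\|\le r$. Such a time exists because $\xi_0=x_0$. The square root is subadditive, so we can treat each class separately.

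Fix $\sigma$, and put $s=u-\sigma$ and $N=\max\{k,s\}+j+1$. Let $\omega=\alpha_\sigma(\|\xi_\sigma-x_\sigma\|\le r)$, and let $\mu$ be the normalized law of $\xi_\sigma$ under this restriction of $\alpha_\sigma$. The class consists of the far continuations of $\omega\mu$, and

$$W_t\ge\omega\,W_{\sigma,t}(\mu)\ge\omega(1-p)^N .$$

*Irregular paths.* By Lemma 2, they contribute at most $(1-p)^{-N/2}e^{-\Gamma N/2}=e^{-(D+1)N}$ to the expectation. The sum over $\sigma$ is at most $ce^{-D(k+j)}$.

*Regular paths with $s<k$.* These satisfy

$$\xi_u-x_u\in\max\{r,\sqrt{2MN}\}\,\mathcal E_{s+1}\subseteq c(k+j)\mathcal E_k,$$

so they contribute nothing.

*Regular paths with $s\ge k$.* By Lemma 2, they contribute at most

$$ce^{\delta'N/2}\,\mathbb E\Big[\sqrt{W^\circ_{\sigma,u}(\mu)}\;W_{\sigma,t}(\mu)^{-1/2}\Big].$$

Condition on $\mathcal F_\sigma$ and on all later noises and detection events. Only the clutter after time $\sigma$ remains random. The first factor increases when clutter points are added, and the second decreases.

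The Harris–FKG inequality for Poisson processes [23, Thm. 20.4] states that $\mathbb E[fg]\le\mathbb Ef\,\mathbb Eg$ when $f$ is increasing, $g$ is decreasing, and both are square integrable. It applies here because $\mathbb EW^\circ_{\sigma,u}(\mu)=1$ and the second factor is bounded.

Bound the conditional mean of the first factor by Lemma 3. Then average the second factor over the noises and detections, and apply Lemma 3 again. The contribution is at most

$$ce^{\delta'N/2}\,e^{-(D/2-\delta')s}\,e^{-(D/2-\delta')(s+j)}\le ce^{-(D-\delta)(s+j/2)}.$$

Summing over $s\ge k$ completes the proof. ∎

### C. Proof of Theorem 1

Choose $\eta>2$ and $\delta>0$ such that

$$\rho^\eta e^\delta\le\gamma\le e^{D-\delta},\qquad (D-\delta)/(h+\delta)\ge\chi .$$

We take $\tau$ larger than a suitable constant. We write $\mathrm{poly}$ for a bound $c\tau^c$ that does not depend on the choice of $\zeta$ or $K_0$.

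Call a path *tame* if each of its rounded states is a child of the preceding one. For large $M_0$, the true path fails to be tame with probability at most $e^{-\tau^2}$. Tame paths stay within $e^{c\tau}$ of the origin. A beam that covers this region prunes nothing and is accepted. Hence only budgets $K\le e^{c\tau}$ occur, and there are at most $c\tau$ of them.

Fix $K$ and $t$. Let $\mathcal O_u$ and $\mathcal I_u$ be the sets of paths whose roundings carry outer and inner weight after step $u$. Let $\mathcal C_u$ be the set of tame extensions of $\mathcal O_{u-1}$. These sets depend only on $K$ and $Z_{1:u}$. Put

$$m_u=\alpha_u(\mathcal C_u\cap\{\xi_u\notin\text{core}\}),\qquad \hat W=\alpha_t(\mathcal I_t).$$

Let $\bar b$ be the normalized restriction of $\alpha_t$ to $\mathcal I_t$, and let $\bar x$ be the mean of $\xi_t$ under $\bar b$.

**Step 1: the lattice weights are accurate.** Let $\Omega$ be the event that, in each of the $T$ scans, each cube $z+[0,1)^d$ with $z\in\mathbb Z^d$ contains at most $1+2\tau^2+(d+1)\log(1+\|z\|)$ returns. Poisson tail bounds give $\mathbb P(\Omega^c)\le ce^{-\tau^2}$.

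On $\Omega$, if $\|x\|\le e^{c\tau}$, a cube at distance $y$ from $Cx$ contains at most $c(\tau^2+y)$ returns. Thus $\|\nabla\ell_i(x)\|\le c\tau^2$, and the returns omitted from $\tilde\ell_i$ contribute at most $c\tau^2e^{-\tau^2}$. We also have $\ell_i\ge1-p$, and $\|\nabla\log\varphi_Q\|\le c\tau$ on tame increments.

The computed weight of a tame lattice path therefore equals the $\alpha_u$-weight of the paths that round to it, up to a relative error $c\tau^3(\zeta+e^{-\tau^2})$. This is at most $\sqrt\zeta\le1/10$ when $1/\zeta$ is a large enough power of $\tau$. On $\Omega$, we obtain three properties.

- (P1) $m_u\le2\alpha_u(\xi_u\notin U)$ for every union $U$ of at most $K$ cells.
- (P2) Let $\Theta=\max\{\alpha_t(\mathcal O_t),\ \max_u\gamma^{t-u}m_u\}$. The beam is accepted if $2\hat W\ge\Theta$. If it is accepted, then $4\hat W\ge\Theta>0$.
- (P3) An accepted beam returns $\hat x$ with $\|\hat x-\bar x\|\le c\sqrt\zeta\,\big(1+\int\|\xi_t-x_t\|\,d\bar b\big)$.

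**Step 2: rejection is rare.** Let $j=t-u$. The set $x_u+c(k+j)\mathcal E_k$ meets at most $\mathrm{poly}\cdot e^{(h+\delta)k}$ cells. Take the largest $k\ge0$ for which this bound is at most $K$, or $k=0$ if there is none. Then (P1) and Proposition 2 give

$$\mathbb E\sqrt{m_u/W_t}\le\mathrm{poly}\cdot K^{-\chi}\gamma^{-j/2}.\tag{6}$$

The contribution of $\Omega^c$ is absorbed here, because $m_u/W_t\le(1-p)^{-T}$ and $K\le e^{c\tau}$.

A tame path outside $\mathcal I_t$ is counted in $m_u$ at the first time $u$ that it leaves the core. Using (3), and (6) with $t=u$,

$$\mathbb P(x\notin\mathcal I_t)\le e^{-\tau^2}+\sum_{u\le t}\mathbb E[m_u/W_u]\le\mathrm{poly}\cdot K^{-\chi}.\tag{7}$$

By (P2), a rejection on $\Omega$ requires either $\hat W<W_t/2$, or $\gamma^{t-u}m_u>W_t$ for some $u$. Also $\mathbb E[1-\hat W/W_t]=\mathbb P(x\notin\mathcal I_t)$. Markov's inequality, (6) and (7) give

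$$\mathbb P(\text{rejection})\le\mathrm{poly}\cdot K^{-\chi}.$$

The work of a beam is at most $K$ times a polynomial in $\tau$ and $1/\zeta$. A union bound over $t$ proves the claimed tail bound on $\mathsf N$.

**Step 3: deleted paths do not return.** Apply Lemma 2 with $\delta$ and $\Gamma=\log\frac1{1-p}$, and let $r$ be the resulting radius. We claim that two tame paths that are at least $\Delta$ apart at time $u$ remain more than $r$ apart afterwards.

Their difference starts at zero and is driven by increments of norm at most $c\tau$. Its component in the generalized eigenspaces with eigenvalues of modulus at most one is therefore at most $c\tau^{n+1}$. On the unstable subspace, choose a norm in which $A$ expands by a factor greater than one. At time $u$ the unstable component has norm at least $\tau^{n+2}/c$. Increments of size $c\tau$ cannot then make it decrease, which proves the claim.

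Let $W^{\rm far}_{u,t}$ denote the contribution of the far paths to $W_{u,t}$. Lemma 2 with $N=j+1$ gives, for every finite $\mathcal F_u$-measurable $\mu$,

$$\mathbb E\big[W^{\rm far}_{u,t}(\mu)\mid\mathcal F_u\big]\le ce^{\delta j}|\mu|,\qquad \mathbb E\Big[\sqrt{W^{\rm far}_{u,t}(\mu)}\ \Big|\ \mathcal F_u\Big]\le ce^{\delta j}\,\mathbb E_0\sqrt{W_{u,t}(\mu)}.\tag{8}$$

In the last expectation $\mu$ is held fixed. The irregular paths are absorbed using $W_{u,t}(\mu)\ge(1-p)^j|\mu|$.

**Step 4: an accepted beam has a controlled error.** Let $\mathcal A$ be the event that $\Omega$ holds and the beam is accepted. We show that

$$\mathbb E\Big[\mathbf 1_{\mathcal A}\int\|\xi_t-x_t\|^\eta\,d\bar b\Big]\le\mathrm{poly}.\tag{9}$$

True paths that are not tame contribute at most a constant, by the Cauchy–Schwarz inequality.

For $x\in\mathcal O_t$, use $\|\xi_t-x_t\|\le\|\xi_t-x_t^\star\|+\|x_t-x_t^\star\|$. The second term is controlled by (4). For the first, (3) and (P2) give the bound

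$$\mathbb E_0\Big[\mathbf 1_{\mathcal A}\frac{\alpha_t(\mathcal O_t)}{\hat W}\int_{\mathcal I_t}\|\xi_t-x_t^\star\|^\eta\,d\alpha_t\Big]\le4\,\mathbb E\|x_t-x_t^\star\|^\eta\le c .$$

In the remaining case, $x$ is tame and is deleted at some time $u\le t$. Then $x_{1:u}$ lies in $\mathcal D_u=\mathcal C_u\setminus\mathcal O_u$, and $\alpha_u(\mathcal D_u)\le m_u$. We may assume that $m_u>0$. Because of the buffer, every $\xi\in\mathcal I_t$ has $\|\xi_u-x_u\|\ge\Delta$. By Step 3, it is far on $(u,t]$. By tameness, for any point $z$,

$$\|\xi_t-x_t\|^\eta\le\mathrm{poly}\cdot\rho^{\eta j}\big(\|x_u-z\|^\eta+\|\xi_u-z\|^\eta\big).\tag{10}$$

To choose $z$, define

$$\Psi(z)=\int_0^\infty\sqrt{\alpha_u(\|\xi_u-z\|^\eta>y)}\;dy .$$

Let $z_u$ be the first point in a fixed enumeration of $\mathbb Z^n$ with $\Psi(z_u)\le2\inf_{\mathbb Z^n}\Psi$. It depends only on $Z_{1:u}$. For every set of paths $\mathcal D$, the layer-cake formula gives

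$$\int_{\mathcal D}\|\xi_u-z_u\|^\eta\,d\alpha_u\le\sqrt{\alpha_u(\mathcal D)}\;\Psi(z_u).\tag{11}$$

Now compare $z_u$ with the integer point nearest to $x_u$. For $t'\in\{u,t\}$, split the integral defining $\Psi$ at the values $y_k=(\sqrt n+c(k+j)k^n\rho^k)^\eta$, $k\ge1$. Proposition 2 gives

$$\mathbb E_0\big[\Psi(z_u)\sqrt{W_{t'}}\big]=\mathbb E\frac{\Psi(z_u)}{\sqrt{W_{t'}}}\le c\,\gamma^{-(t'-u)/2}\sum_{k\ge0}y_{k+1}e^{-(D-\delta)k}\le\mathrm{poly}\cdot\gamma^{-(t'-u)/2}.\tag{12}$$

The series converges because $\rho^\eta<e^{D-\delta}$.

Let $\mu$ be the marginal of $\xi_u$ under $\alpha_u$. In the present case, on $\mathcal A$,

$$\gamma^jm_u\le4\hat W\le4W^{\rm far}_{u,t}(\mu).$$

For the first term of (10), bound the indicator of this event by $2\sqrt{W^{\rm far}_{u,t}(\mu)/(\gamma^jm_u)}$. Apply (8), and then (3) at time $u$. By (11) and (12), the expectation of that term is at most

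$$ce^{\delta j}\gamma^{-j/2}\,\mathbb E_0\Big[\frac{\sqrt{W_t}}{\sqrt{m_u}}\int_{\mathcal D_u}\|\xi_u-z_u\|^\eta\,d\alpha_u\Big]\le\mathrm{poly}\cdot e^{\delta j}\gamma^{-j}.$$

For the second term, put $\mu'(dx)=\|x-z_u\|^\eta\mu(dx)$. Then

$$\int\|\xi_u-z_u\|^\eta\,d\bar b\le\frac{4\,W^{\rm far}_{u,t}(\mu')}{\gamma^jm_u}.$$

Apply (8) and (3), and use $\alpha_u(\mathcal D_u)\le m_u$. By (11) and (12), the expectation is at most

$$ce^{\delta j}\gamma^{-j}\,\mathbb E_0|\mu'|\le ce^{\delta j}\gamma^{-j}\,\mathbb E_0\big[\Psi(z_u)\sqrt{W_u}\big]\le\mathrm{poly}\cdot e^{\delta j}\gamma^{-j}.$$

Since $\rho^\eta e^\delta\le\gamma$, substituting both bounds in (10) and summing over $u$ proves (9).

**Step 5: the loss.** The point $\bar x$ is the posterior mean conditional on $x\in\mathcal I_t$. Therefore

$$x_t^\star-\bar x=\mathbb E\big[(x_t-\bar x)\mathbf 1_{x\notin\mathcal I_t}\mid Z_{1:T}\big]+\big(x_t^\star-\mathbb E[x_t\mid Z_{1:T}]\big)+\big(\mathbb E[(x_t-\bar x)\mathbf 1_{x\in\mathcal I_t}\mid Z_{1:T}]\big)$$

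holds trivially for any conditioning, and when we condition on $Z_{1:t}$ the last two terms vanish:

$$x_t^\star-\bar x=\mathbb E\big[(x_t-\bar x)\mathbf 1_{x\notin\mathcal I_t}\mid Z_{1:t}\big].$$

Properties (P1)–(P3) use only the first $t$ scans. We may thus take $\Omega$ in Steps 1–4 to refer to those scans, so that $\mathcal A$ is $Z_{1:t}$-measurable. Jensen's and Hölder's inequalities, together with (7), (9) and (P3), then give

$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\hat x-x_t^\star\|^2\big]\le\mathrm{poly}\cdot\big(K_0^{-\chi(1-2/\eta)}+\zeta\big).$$

Sum this over the at most $c\tau$ budgets. The event $\Omega^c$ contributes at most $ce^{c\tau-\tau^2/2}$, because $\|\hat x_t\|\le e^{c\tau}$. If $K_0$ and $1/\zeta$ are large enough powers of $\tau$, we obtain $\mathbb E\|\hat x_t-x_t^\star\|^2\le1/\tau$. By (2), the loss is at most $cT/\tau\le\varepsilon$. ∎

### D. Proof of Theorem 2

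**Upper bound.** Use the posterior sample $\tilde x_t$ as the estimate in (1), and put $e_t=\tilde x_t-x_t^0$. Since $A-G\Lambda$ is stable, the controlled state satisfies $\mathbb E\|x_T\|^\eta\le c(1+\max_{t\le T}\mathbb E\|e_t\|^\eta)$. If $\eta\log\rho<D$, this is bounded by (4).

Otherwise, choose $\eta'<D/\log\rho$, or $\eta'=0$ if $D=0$. The sample has the same law as $x_t^0$, so $\mathbb E\|e_t\|^q\le c_q(T^n\rho^T)^q$ for every $q$ and $t\le T$. With $\varrho=T^n\rho^Te^{\delta T}$ and $q$ large,

$$\mathbb E\|e_t\|^\eta\le\varrho^{\eta-\eta'}\mathbb E\|e_t\|^{\eta'}+\varrho^{\eta-q}\mathbb E\|e_t\|^q\le c\varrho^{\eta-\eta'}.$$

Let $\delta\to0$ and $\eta'\to D/\log\rho$. The upper bounds on $|V_T^\star|$ follow from (2).

**Lower bound.** The last noise $w_T$ keeps $\mathbb E\|x_T\|^\eta$ above a positive constant. By Section III-A, it remains to bound the error of an arbitrary estimate $\hat x$ of the uncontrolled state $x_T$.

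Fix $\delta\in(0,1/2)$, let $T$ be large, and put $\sigma=\lceil\delta T\rceil$. Choose a unit vector $f$ in the real invariant subspace spanned by the real and imaginary parts of an eigenvector with eigenvalue of modulus $\rho$. Then $\|A^if\|\ge\rho^i/c$ for all $i\ge0$. Lemma 1, applied to successive blocks, shows that

$$\|CA^{i-1}f\|\ge\rho^i/c$$

for all but at most $\delta T+c$ indices $i\le T$. Let $J$ consist of these exceptional indices and of $1,\dots,\sigma$. Condition on missed detections at all times in $J$. This event has probability at least $(1-p)^{2\delta T}/c$ and is independent of the state path.

Put $e=A^{\sigma-1}f$, and compare the two cases $x_\sigma=o$ and $x_\sigma=o+e$. Given $x_\sigma=o$, except with probability $ce^{-T^2/c}$, all later noises have norm at most $T$. In that event:

- $x_T$ is within $cT^n\rho^{T-\sigma}$ of $A^{T-\sigma}o$;
- each $y_i$, $i>\sigma$, lies in the ball $U_i(o)$ with center $CA^{i-\sigma}o$ and radius $cT^n\rho^{i-\sigma}$.

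Since $T^n\rho^{-\sigma}\to0$, the balls $U_i(o)$ and $U_i(o+e)$ are disjoint for $i\notin J$. The two ranges of $x_T$ are at least $\rho^T/c$ apart.

Delete the true return whenever it falls outside $U_i(o)$. This changes the law of the scans by at most $ce^{-T^2/c}$ in total variation. The modified scans have $\mathbb P_0$-density

$$X_o=\mathbb E_0\big[W_{\sigma,T}(\delta_o)\ \big|\ Z_i\cap U_i(o),\ i\notin J\big].$$

Under $\mathbb P_0$, the variables $X_o$ and $X_{o+e}$ are independent and identically distributed, with mean one. Jensen's inequality gives

$$\omega:=\mathbb E_0\sqrt{X_o}\ge B_{T-\sigma}\ge B_T\ge(1-p)^{T/2}.$$

Let $F(y)=\mathbb P_0(X_o>y)$, so that $\omega=\int_0^\infty F(y)/(2\sqrt y)\,dy$. The ranges $y<\omega^2/16$ and $y>4/\omega^2$ each contribute at most $\omega/4$. The Cauchy–Schwarz inequality on the remaining range gives

$$\mathbb E_0\min\{X_o,X_{o+e}\}=\int_0^\infty F(y)^2\,dy\ge\frac{\omega^2}{\log(64/\omega^4)}\ge\frac{B_T^2}{cT}.$$

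Let $q(o)$ be the conditional probability that $\|\hat x-x_T\|>\rho^T/c$ given $x_\sigma=o$. For large enough $c$, no estimate is this close to both ranges of $x_T$. Hence

$$q(o)+q(o+e)\ge\mathbb E_0\min\{X_o,X_{o+e}\}-ce^{-T^2/c}\ge\frac{B_T^2}{cT}.$$

Finally, $x_\sigma$ is $A^{\sigma-1}w_1$ plus an independent term. Its density $g$ therefore satisfies

$$\int\min\{g(o),g(o+e)\}\,do\ge\int\min\{\varphi_Q(w),\varphi_Q(w+f)\}\,dw>0 .$$

Averaging over $o$ and removing the conditioning gives

$$\mathbb P\big(\|\hat x-x_T\|>\rho^T/c\big)\ge(1-p)^{2\delta T}\frac{B_T^2}{cT}.$$

Take logarithms, and let $T\to\infty$ and then $\delta\to0$. The lower bound on $|V_T^\star|$ follows from $|V_T^\pi|\ge\mathbb E\|x_T\|^2$. ∎

### E. Proof of Theorem 3

We first show that the uncontrolled return $y_i$ has density at most $ce^{-h_Ci}$. Its covariance is at least $R$, and by observability its trace is at least $\rho^{2i}/c$. Its determinant is thus at least $\rho^{2i}/c$. If $C$ is injective, the determinant is at least

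$$\det\big(I+A^{i-1}(A^{i-1})^\top\big)/c\ \ge\ e^{2hi}/c,$$

by Weyl's inequality between products of singular values and of eigenvalues.

Couple the real run with a *null run* that has the same shifted clutter and the same internal randomness, but no true returns. The gates and actions of the null run are independent of the true path, its returns and its detections. The two runs agree until the null run opens a gate that contains a true return.

Condition on missed detections in the first $s$ scans, an event of probability $(1-p)^s$. Put $n_0=\lfloor e^{h_Cs}/c\rfloor$. For large enough $c$, each of the following has conditional probability at most $1/4$:

- one of the first $n_0$ gates of the null run contains a true return;
- $\|x_T^0+x_T^a\|\le\rho^T/c$, where $x_T^a$ is taken from the null run.

The first bound follows from the density estimate. The second holds because $x_T^0$ has standard deviation at least a constant times $\rho^T$ in some direction.

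Suppose that neither occurs. If the null run opens more than $n_0$ gates, so does the real run. Otherwise the runs coincide, and the controlled state has $\|x_T\|>\rho^T/c$. By Markov's inequality and $|V_T^\pi|\le\rho^T$, this last event has probability at most $c\rho^{-T}$. Hence

$$\mathbb P(\mathsf N>n_0)\ge\tfrac12(1-p)^s-c\rho^{-T}.$$

Choose $a\in(0,1]$ with $(1-p)^a\ge\rho^{-1/2}$. For $s\le aT$ and large $T$, the right side is at least $\frac14(1-p)^s$. ∎

Corollary 3.1 follows from Proposition 1 and the three theorems, taking $s=\lfloor aT\rfloor$ in Theorem 3.
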